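\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V_k}
\newcommand{\Ns}{N_{\mathrm{safe}}}
\newcommand{\Nf}{N_{\mathrm{free}}}
\allowdisplaybreaks

\title{\LARGE Safe Zeroth-Order Optimization under Bounded Measurement Errors:\\
A Threshold and an Exponential Price of Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper studies smooth constrained problems in which the constraints are measured with worst-case errors of size at most $\delta$ and every sample must be feasible. We assume unit Lipschitz and smoothness constants, a uniform constraint qualification with constant $\gamma\le 1/100$, an initial point with margin $\sigma\le\gamma^2$, and a target accuracy $\eta\le\gamma$. In dimension $d$, the largest $\delta$ at which an $\eta$-KKT pair can be found safely with $e^{\Theta(k)}$ samples is shown to be
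\[
\min\big\{\gamma\sigma,\ \gamma\sqrt{\sigma k/d},\ \gamma^2\eta^2\sqrt{k/d}\big\}
\]
up to absolute constants. This holds for $k$ between a logarithm of the problem parameters and $\gamma^2d$, and for $e^{\Theta(k)}$ constraints; one constraint is enough when $\sigma\ge k/d$. If infeasible samples are allowed, only the last term remains. For one constraint with slope at least $b$ at the initial point, and in a high-dimensional regime with $\delta\ll\sigma\ll1$, we find the exact exponent: the safe sample complexity is $\exp((1+o(1))\,d\delta^2/(4b^2\sigma))$. In particular, for each $\alpha\in(0,1/2)$ there are convex problems that need $\exp(\Omega(d^{\alpha}))$ samples with safety and $O(d^3)$ without it, although the errors are a vanishing fraction of the margin.
\end{abstract}

\section{Introduction}
When a controller or a power network is tuned by experiments, the constraints are known only through sensors, and a single infeasible experiment can be costly. Sensors also have systematic errors, such as dead bands, which repetition does not remove. One therefore needs to know how accurate the measurements must be for safe optimization to be efficient. Below, we review what is known about safe sampling and about bounded errors.

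For exact measurements, Guo, Jiang, Ferrari-Trecate and Kamgarpour \cite{guo} proposed the method SZO-QQ. It keeps all samples feasible and, under regularity conditions at the limit point and for small $\eta$, finds an $\eta$-KKT pair with $O(d^2/\eta^2)$ samples. A notable feature of their bound is that it does not involve the margin $\sigma$ by which the initial point satisfies the constraints. The method simply shrinks its finite-difference step with the margin. This makes it sensitive to errors, and the extension to noisy samples is left open in \cite{guo}.

Other safe methods, such as SafeOpt \cite{sui} and LB-SGD \cite{usmanova}, treat zero-mean noise, which can be averaged out. The accuracy of gradient estimators under bounded errors is analyzed in \cite{berahas}, with no feasibility requirement on the samples.

When samples are unrestricted, bounded errors are known to cause dimension-dependent thresholds. Singer and Vondr\'ak \cite{singer} proved exponential lower bounds for convex minimization with an erroneous oracle. Risteski and Li \cite{risteski} located the error level, up to logarithms, at which Lipschitz convex minimization stops being polynomial. Related bounds hold for misspecified linear models \cite{du,lattimore}, and recent work on admissible error levels includes \cite{loginov,dorn}. From \cite{singer,risteski} we borrow the idea of hiding a random direction below the error level by concentration of measure. We know of no earlier bound that shows a cost of safety itself when the errors are much smaller than the margin.

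One might expect no such cost. If $\delta\ll\sigma$, the measurements reliably certify feasibility, and an algorithm can move along any line until it is close to the boundary. The obstacle is that, in high dimension, almost all lines through the initial point leave the feasible set before they reveal which direction leads to its interior.

\textit{Contributions:} We determine how much measurement error any safe method can tolerate, under the normalization and the uniform constraint qualification of Section~\ref{sec:problem}.
\begin{enumerate}
\item[(a)] In Section~\ref{sec:alg} we give a randomized algorithm whose samples are feasible with certainty and which trades samples for error tolerance.
\item[(b)] In Section~\ref{sec:lower} we construct convex problems that confine every safe algorithm, randomized or not, to a small neighborhood of the initial point.
\item[(c)] In Section~\ref{sec:complexity} we show that the two results match up to absolute constants in the range stated in Theorem~\ref{thm:threshold}. For one constraint, Theorem~\ref{thm:exact} gives the leading constant of the exponent in an asymptotic regime. Section~\ref{sec:examples} derives separations between safe and unrestricted sampling.
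\end{enumerate}

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm and $[a]_\delta$ for the projection of $a\in\R$ onto $[-\delta,\delta]$. For $a>0$, the Huber function is $H_a(t)=t^2/2$ on $[0,a]$ and $H_a(t)=at-a^2/2$ for $t>a$.

\section{Problem Formulation}
\label{sec:problem}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ c^\top x\quad\text{subject to}\quad x\in\Omega:=\{x: f_i(x)\le0\text{ for all }i\},
\end{equation}
with at most $m$ unknown, possibly non-convex, constraints. As in \cite{guo}, the objective is linear and known, and we take $\|c\|=1$. A sample at $x$ returns numbers $F_i(x)$ with $|F_i(x)-f_i(x)|\le\delta$ for all $i$. Our upper bounds allow the errors to be chosen adaptively by an adversary. Our lower bounds use errors that are fixed continuous functions of $x$.

\begin{definition}[\cite{guo}]
A pair $(x,\lambda)$ with $x\in\Omega$ and $\lambda\ge0$ is an $\eta$-KKT pair if
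$\|c+\sum_i\lambda_i\nabla f_i(x)\|\le\eta$ and $|\lambda_if_i(x)|\le\eta$ for all $i$.
\end{definition}

\begin{assumption}\label{as:smooth}
Each $f_i$ and each $\nabla f_i$ is $1$-Lipschitz on $\R^d$.
\end{assumption}
\begin{remark}
General Lipschitz and smoothness constants $L$ and $M$ reduce to this case if $x$ is measured in units of $L/M$ and $f_i$ in units of $L^2/M$. The KKT tolerances are understood in the normalized units.
\end{remark}

\begin{assumption}\label{as:start}
A point $x_0$ is known with $f_i(x_0)\le-\sigma$ for all $i$ and $c^\top x_0-\inf_{x\in\Omega}c^\top x\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:cq}
For every $x\in\Omega$ there is $w$ with $\|w\|\le1$ such that $\nabla f_i(x)^\top w\le-\gamma$ for all $i$ with $f_i(x)\ge-\gamma$.
\end{assumption}
\begin{remark}
Assumption~\ref{as:cq} has the form of the extended Mangasarian--Fromovitz condition of \cite{usmanova}, with a boundary layer whose width is not tied to $\sigma$. It replaces the conditions that \cite{guo} imposes at the limit point, and it makes the complexity bounds uniform over the class.
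\end{remark}

Throughout the paper,
\[
d\ge32,\qquad \Delta\ge5,\qquad 0<\eta\le\gamma\le 1/100,\qquad 0<\sigma\le\gamma^2 ,
\]
and $\mathcal P$ is the class of problems satisfying Assumptions \ref{as:smooth}--\ref{as:cq}. Algorithms may be randomized and know all these parameters, as well as $m$ and $\delta$.

\begin{definition}
A run is \emph{successful} if it returns an $\eta$-KKT pair, and \emph{safe} if all its samples lie in $\Omega$. Let $\Ns$ be the least $N$ for which some algorithm with at most $N$ samples is safe and successful with probability at least $2/3$, for every problem in $\mathcal P$ and all admissible errors. Define $\Nf\le\Ns$ in the same way, without requiring safety.
\end{definition}

\section{Safe Zeroth-Order Algorithm for Inexact Measurements}
\label{sec:alg}
At a point with margin $\sigma$, SZO-QQ takes coordinate differences with a step $\nu\le\sigma/\sqrt d$. Errors of size $\delta$ can then move the gradient estimate by $2\sqrt d\,\delta/\nu\ge2d\delta/\sigma$. We use longer steps along a randomly rotated set of directions.

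Fix an integer $k\in[1,d]$ and put $\theta:=\sqrt{k/d}$. Split the coordinates into $n=\lceil d/k\rceil$ blocks of size at most $k$. On the unit sphere of each block, choose a maximal symmetric set of points with mutual distances greater than $1/2$. This set is a $1/2$-net, and a volume comparison shows that it has at most $5^k$ points. The union $\V$ of these sets satisfies
\begin{equation}\label{eq:net}
|\V|\le d\,5^k,\qquad |\mathcal V_1|=2d,\qquad
\max_{v\in\V}v^\top x\ \ge\ \frac{\|x\|}{2\sqrt n}\ \ge\ \frac{\theta}{3}\|x\|\quad\text{for all }x .
\end{equation}
Such block constructions are classical in the approximation of balls by polytopes \cite{kochol}.

To estimate the gradients at $x$ with radius $r$, draw a uniformly random orthogonal matrix $U$, sample $x+rUv$ for all $v\in\V$, and compute
\begin{equation}\label{eq:estimator}
D_i(\omega):=\frac{F_i(x+r\omega)-F_i(x-r\omega)}{2r},\qquad
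g_i\in\argmin_{g\in\R^d}\ \max_{v\in\V}\big|g^\top Uv-D_i(Uv)\big| .
\end{equation}
For $k=1$ these are central differences in a random orthonormal basis.

\begin{lemma}\label{lem:grad}
Let $\kappa\ge1$. With probability at least $1-4m|\V|e^{-\kappa^2k}$ over $U$, we have for all $i$, all $v\in\V$ and all admissible errors
\[
|\nabla f_i(x)^\top Uv|\le2\kappa\theta,\qquad
\|g_i-\nabla f_i(x)\|\le\frac{6\delta}{\theta r}+12\kappa r .
\]
\end{lemma}
The proof is in Appendix~\ref{app:lemmas}.

\subsection{Local feasibility certificates}
Lemma~\ref{lem:grad} holds only with high probability. To keep the sure feasibility of \cite{guo}, we certify each sample before taking it. Suppose that $x$ has been sampled and that we wish to sample $x+p$. The \emph{guard with parameter $s>0$} proceeds as follows.
\begin{enumerate}
\item Abort unless $F_i(x)+\delta\le-s/2$ for all $i$.
\item Sample $x+2^{-J}p$, where $J\ge0$ is the least integer with $2^{-J}\|p\|\le s/2$.
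\item For $j=J-1,\dots,0$ and $q=2^{-j}p$, sample $x+q$ if
\begin{equation}\label{eq:guard}
2F_i(x+q/2)-F_i(x)+3\delta+\|q\|^2/4\le0\quad\text{for all }i,
\end{equation}
and abort otherwise.
\end{enumerate}

\begin{lemma}\label{lem:guard}
Every sample taken by the guard is feasible. Let $Q_i(x,p):=f_i(x)+\nabla f_i(x)^\top p+\|p\|^2/2$. If $6\delta\le s$, and if $f_i(x)\le-s$ and $Q_i(x,p)\le-6\delta$ for all $i$, then the guard does not abort.
\end{lemma}
The proof is in Appendix~\ref{app:lemmas}. Up to a loss of $6\delta$, the guard thus reaches the quadratic local feasible set built from the true gradients, without knowing them.

\subsection{The proposed algorithm}
Given $k$ and a failure probability $\beta\in(0,1)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
K=\Big\lceil\frac{128(\Delta+1)}{\gamma\eta^2}\Big\rceil+2,\qquad
\kappa=\sqrt{\frac1k\ln\frac{4md\,5^kK}{\beta}},\\
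s=\frac{\gamma\eta}{16},\qquad
r_0=\frac{\min\{\sigma/\theta,\sqrt\sigma\}}{100\kappa},\qquad r_1=\frac{s}{50\kappa}.
\end{gathered}
\end{equation}
For an index set $I$, let $w(I)$ minimize $\max_{i\in I}g_i^\top w$ over $\|w\|\le1$, with $w(\emptyset)=0$. Algorithm~\ref{alg} stops without output if a guard aborts or the loop ends.

\begin{algorithm}[htbp]
\caption{Safe optimization with bounded errors}\label{alg}
\textbf{Input:} $x_0$, $k$, $\beta$ and the parameters \eqref{eq:params}\qquad\textbf{Output:} a pair $(x,\lambda)$
\begin{algorithmic}[1]
\State Sample $x_0$. Compute \eqref{eq:estimator} at $x_0$ with radius $r_0$ and guard parameter $\sigma$.
\State $I\gets\{i:F_i(x_0)\ge-\gamma/2\}$. Sample $x_1=x_0+\gamma w(I)/4$ with guard parameter $\sigma$.
\For{$t=1,\dots,K-1$}
\State Compute \eqref{eq:estimator} at $x_t$ with a fresh $U$, radius $r_1$ and guard parameter $s$.
\State $I\gets\{i:F_i(x_t)\ge-3s\}$.
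\State Choose $\lambda\ge0$, supported on $I$, to minimize the norm of $z=c+\sum_i\lambda_ig_i$.
\State \textbf{if} $\|z\|\le\eta/2$ \textbf{then return} $(x_t,\lambda)$.
\State Sample $x_{t+1}=x_t+\frac s2\big(\frac\eta4w(I)-z/\|z\|\big)$ with guard parameter $s$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Leaving the boundary} (Lines 1--2). Gradients with accuracy $\gamma/4$ are enough to reach margin $\gamma^2/16$ in one step. This is the only part of the algorithm that depends on $\sigma$.

\textbf{Reducing the objective} (Lines 3--9). This part is a feasible-direction method in the manner of Zoutendijk \cite{zoutendijk}. It keeps the margin at least $s$, which leaves room for sampling.

Define
\begin{equation}\label{eq:deltak}
\delta_k:=\min\Big\{\gamma\sigma,\ \gamma\sqrt{\sigma k/d},\ \gamma^2\eta^2\sqrt{k/d}\Big\},\qquad
\delta_k^{\mathrm{free}}:=\gamma^2\eta^2\sqrt{k/d}.
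\end{equation}

\begin{theorem}\label{thm:upper}
On every problem in $\mathcal P$, the following hold.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} is safe with certainty and takes at most $(K+\log_2d)(|\V|+2)+\log_2(1/\sigma)$ samples. If $\delta\le10^{-6}\delta_k/\kappa$, it is successful with probability at least $1-\beta$.
\item[(ii)] Remove the guard from Lines 1--2 and use $r_0=\gamma/(100\kappa)$. This variant need not be safe. It takes at most $K(|\V|+2)$ samples, and it is successful with probability at least $1-\beta$ if $\delta\le10^{-6}\delta_k^{\mathrm{free}}/\kappa$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\section{Lower Bounds for All Algorithms}
\label{sec:lower}
In this section, we show that each term of $\delta_k$ is needed. The first two come from problems that confine safe samples. The third is unrelated to safety.

\subsection{Two traps}
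Let $x_0=0$, $c=-(1,\dots,1)^\top/\sqrt d$ and $b\in[16\gamma,1/6]$. The hidden direction $u$ belongs to
$\mathcal U:=\{u\in\{\pm d^{-1/2}\}^d:|c^\top u|\le1/4\}$. The constraints and their measurements are
\begin{equation}\label{eq:trap}
f_i^u(x)=-\sigma+h_i(x)+b\,u^\top x,\qquad F_i^u(x)=f_i^u(x)-[b\,u^\top x]_\delta .
\end{equation}
Thus the term that depends on $u$ is seen through a dead band. With $\psi(x):=H_{2b}(\max\{\|x\|-2,0\})$, we use two choices of $h_i$, each with a radius $R$.
\begin{itemize}
\item The \emph{curved trap} has one constraint, with $h_1(x)=H_{b/8}(\|x\|)+\psi(x)$ and $R=\sqrt{2(\sigma+\delta)}$.
\item The \emph{polyhedral trap} is defined when $\sigma\le k/d\le\gamma^2$ and $m\ge|\V|$. It has one constraint for each $v\in\V$, with $h_v(x)=v^\top x/2+\psi(x)$, and $R=12\sigma/\theta$. These constraints are affine on $\{\|x\|\le2\}$.
\end{itemize}

\begin{proposition}\label{prop:trap}
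Let $0<\delta\le\sigma$. Both traps consist of convex problems in $\mathcal P$. For either trap and any algorithm with at most $N$ samples, there is $u\in\mathcal U$ for which the probability of a safe and successful run is at most
\[
4(N+1)\exp\Big(-\frac{d\delta^2}{2b^2R^2}\Big).
\]
If $\delta=\sigma$, there is also $u\in\mathcal U$ for which this probability is at most $1/2$, whatever $N$ is.
\end{proposition}
The proof is in Appendix~\ref{app:trap}. Feasible points inside the dead band lie within distance $R$ of $x_0$. A feasible point outside it must therefore have correlation at least $\delta/(bR)$ with $u$. Until it finds such a point, a safe algorithm receives measurements that do not depend on $u$.

\subsection{Bounds on the number of samples}
\begin{theorem}\label{thm:lower}
Let $c_0=10^{-8}$. If $\delta\ge\sigma$, then $\Ns=\infty$. For every $\delta>0$,
\begin{enumerate}
\item[(i)] $6(\Ns+1)\ge\exp\big(c_0\,k\delta^2/(\gamma^2\sigma^2)\big)$ for each integer $k$ with $\sigma\le k/d\le\gamma^2$ and $m\ge|\V|$;
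\item[(ii)] $6(\Ns+1)\ge\exp\big(c_0\,d\delta^2/(\gamma^2\sigma)\big)$;
\item[(iii)] $6(\Nf+1)\ge\exp\big(\min\{c_0\,d\delta^2/(\gamma\eta)^4,\ d/10\}\big)$.
\end{enumerate}
All three bounds hold for convex problems, and (ii) and (iii) hold with one constraint.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Part (iii) adapts the technique of \cite{singer,risteski} to the KKT residual. We need it to identify the part of the threshold that is not due to safety.

\section{Complexity Analysis}
\label{sec:complexity}
We first combine the two preceding sections.

\begin{theorem}\label{thm:threshold}
Let $k$ be an integer with $\ln(dK\ln(1/\sigma))\le k\le\gamma^2d$, and let $m\le25^k$. If $\sigma<k/d$, assume also that $m\ge d\,5^k$. Then, for every $A\ge1$,
\begin{align*}
\delta\le10^{-7}\delta_k\quad&\Longrightarrow\quad \Ns\le e^{4k},\\
\delta\ge A\,\delta_k\quad&\Longrightarrow\quad 6(\Ns+1)\ge\exp\big(\min\{c_0A^2k,\ d/10\}\big).
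\end{align*}
The same implications hold with $\Nf$ and $\delta_k^{\mathrm{free}}$ in place of $\Ns$ and $\delta_k$.
\end{theorem}
The proof is in Appendix~\ref{app:threshold}. Since $d/10\ge1000k$, the largest error level compatible with $e^{4k}$ safe samples equals $\delta_k$ up to absolute constants. Logarithmic values of $k$ correspond to polynomial budgets.

Above the threshold, and for one constraint, the growth rate can be found exactly. Let $\Ns^b$ be the safe sample complexity of the subclass of $\mathcal P$ with $m=1$ and $\|\nabla f_1(x_0)\|\ge b$.

\begin{theorem}\label{thm:exact}
Fix $\gamma$, $\eta$, $\Delta$ and $b\in[16\gamma,1/6]$. Let $d\to\infty$, with $\sigma$ and $\delta$ varying so that
\[
\sigma\to0,\qquad\frac\delta\sigma\to0,\qquad\frac{E}{\ln d}\to\infty,\qquad\text{where }E:=\frac{d\delta^2}{4b^2\sigma}.
\]
Then $\ln\Ns^b=(1+o(1))E$. The upper bound is attained by algorithms that are safe with certainty.
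\end{theorem}
The proof is in Appendix~\ref{app:exact}. The lower bound is the curved trap. For the upper bound, we do not estimate the gradient at $x_0$. We use a Gaussian comparison inequality to produce a list of $e^{(1+o(1))E}$ directions, one of which is correlated with the gradient, and we test them in turn. The theorem counts samples only, and we make no claim about the cost of computing this list. In the original units the exponent is $dM\delta^2/(4b^2\sigma)$, which does not involve $L$.

\textbf{Discussion:}
The independence of the margin in the bound of \cite{guo} does not extend to worst-case errors. For fixed $\gamma$ and $\eta$ and a polynomial budget, unrestricted algorithms tolerate errors of order $\sqrt{\ln d/d}$ for every $\sigma$. Safe algorithms tolerate at most order $\min\{\sigma,\sqrt{\sigma\ln d/d}\}$. No choice of gradient estimator or local feasible set can close this gap.

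Most of the available tolerance is inexpensive. With $k=1$, Algorithm~\ref{alg} takes $O(d\Delta/(\gamma\eta^2)+d\ln d+\ln(1/\sigma))$ samples. For $\beta=1/3$, its tolerance is within a factor $O(k')$ of $\delta_{k'}$ for every $k'$ covered by Theorem~\ref{thm:threshold}. This factor is logarithmic for polynomial budgets.

Two limitations should be noted. First, we prove that the term $\gamma\sigma$ is sharp only when there are at least $d\,5^k$ constraints. Second, the lower bounds concern systematic errors. They do not apply to independent zero-mean noise, whose effect can be reduced by repeating each sample.

\section{Examples}
\label{sec:examples}
The following two examples are asymptotic in $d$, with $\Delta=5$. We have not optimized the numerical constants.

\subsection{One constraint}
Take $\gamma=\eta=1/100$, $b=1/6$, $\delta=d^{-1/2}$ and $\sigma=d^{-\alpha}$ with $0<\alpha<1/2$. The relative error $\delta/\sigma$ tends to zero. Theorem~\ref{thm:exact} gives
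\[
\Ns^b=\exp\big((9+o(1))\,d^{\alpha}\big),
\]
and the lower bound holds on convex problems. In contrast, Theorem~\ref{thm:upper}(ii) with $k=\lceil\ln d\rceil$ has $\kappa=O(1)$ and gives $\Nf=O(d\,5^{\ln d})=O(d^3)$.

\subsection{Linearly many constraints}
Take $m=2d$, $\gamma=\eta=d^{-1/2}$, $\sigma=d^{-3}$ and $\delta=\sigma/100$. Theorem~\ref{thm:lower}(i) with $k=1$ gives $\Ns\ge e^{\Omega(d)}$. Theorem~\ref{thm:upper}(ii) with $k=1$ tolerates errors of order $d^{-5/2}/\sqrt{\ln d}$, so $\Nf=O(d^{5/2})$.

\section{Conclusions}
Under a uniform constraint qualification, and in the range of Theorem~\ref{thm:threshold}, we determined up to constants how much worst-case measurement error safe zeroth-order optimization can tolerate. Safety lowers this level only through the cost of moving away from the boundary at the start. That cost can be exponential in the dimension on problems where unrestricted sampling is polynomial. The sharp threshold for small $\gamma$ and few constraints remains open, as does the exact exponent for several constraints.

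\vspace{.5cm}
\noindent\textbf{Appendix}
\appendix

\section{Proofs of Lemmas \ref{lem:grad} and \ref{lem:guard}}
\label{app:lemmas}
\textbf{Proof of Lemma \ref{lem:grad}.}
Let $\omega$ be uniform on the unit sphere. An odd $1$-Lipschitz function $\phi$ on the sphere has median zero, so L\'evy's inequality \cite[Chapter 2]{ledoux} gives
\begin{equation}\label{eq:levy}
\Pr(|\phi(\omega)|>\zeta)\le2e^{-(d-2)\zeta^2/2}\le2e^{-d\zeta^2/4}.
\end{equation}
Define the odd function
\begin{equation}\label{eq:remainder}
e_i(\omega):=\frac{f_i(x+r\omega)-f_i(x-r\omega)}{2r}-\nabla f_i(x)^\top\omega .
\end{equation}
Its gradient is $\frac12(\nabla f_i(x+r\omega)+\nabla f_i(x-r\omega))-\nabla f_i(x)$, which has norm at most $r$ on the unit ball. Hence \eqref{eq:levy} applies to $e_i/r$ and to $\omega\mapsto\nabla f_i(x)^\top\omega$. Each $Uv$ is uniform on the sphere. Taking $\zeta=2\kappa\theta$ and a union bound, we obtain with the stated probability that $|\nabla f_i(x)^\top Uv|\le2\kappa\theta$ and $|e_i(Uv)|\le2\kappa\theta r$ for all $i$ and $v$.

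On this event, $\nabla f_i(x)$ has value at most $\delta/r+2\kappa\theta r$ in the minimization \eqref{eq:estimator}, and so does $g_i$. Therefore $(g_i-\nabla f_i(x))^\top Uv\le2\delta/r+4\kappa\theta r$ for all $v\in\V$. The claim follows from \eqref{eq:net}. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:guard}.}
If Step 1 is passed, then $f_i(x)\le-s/2$, and the sample of Step 2 is feasible because $f_i$ is $1$-Lipschitz. Expanding $f_i$ around $x+q/2$ gives
\[
f_i(x+q)\le2f_i(x+q/2)-f_i(x)+\|q\|^2/4 .
\]
So $f_i(x+q)$ is at most the left side of \eqref{eq:guard}, and the samples of Step 3 are feasible.

Under the additional hypotheses, $F_i(x)+\delta\le-s+2\delta\le-s/2$, so Step 1 is passed. The left side of \eqref{eq:guard} is at most
\[
2Q_i(x,q/2)-f_i(x)+6\delta+\|q\|^2/4=Q_i(x,q)+6\delta .
\]
This is convex in $q$ and non-positive at $q=0$ and $q=p$. Hence all the tests are passed. \hfill$\blacksquare$

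\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
\textbf{Safety and number of samples.}
Every sample other than $x_0$ is taken by a guard, so it is feasible. Since $r_0\le\sigma\sqrt d/100$, each guard in Line 1 takes at most $\log_2d$ samples. The guard in Line 2 takes at most $\log_2(1/\sigma)$. In the loop, $r_1\le s/2$ and the step in Line 8 has length at most $s$, so an iteration takes at most $|\V|+2$ samples. Summing gives the bounds in (i) and (ii).

There are at most $K$ gradient estimates. By \eqref{eq:params} and Lemma~\ref{lem:grad}, applied conditionally on the past, the conclusion of that lemma holds for all of them with probability at least $1-\beta$. We work on this event and first prove (i). The bound on $\delta$ implies $\delta\le\min\{\sigma,s\}/100$.

\textbf{Lines 1--2.}
For $v\in\V$,
\[
Q_i(x_0,r_0Uv)\le-\sigma+2\kappa\theta r_0+r_0^2/2\le-\sigma/2 ,
\]
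so no guard in Line 1 aborts. The gradient errors are at most
\[
\frac{600\kappa\delta}{\min\{\sigma,\theta\sqrt\sigma\}}+0.12\sqrt\sigma\le\frac\gamma4 .
\]
For $i\in I$ we have $f_i(x_0)\ge-\gamma$. Assumption~\ref{as:cq} gives $g_i^\top w(I)\le-3\gamma/4$, and hence $\nabla f_i(x_0)^\top w(I)\le-\gamma/2$. With $p=\gamma w(I)/4$,
\[
Q_i(x_0,p)\le-\frac{\gamma^2}8+\frac{\gamma^2}{32}\quad(i\in I),\qquad
Q_i(x_0,p)\le-\frac\gamma2+\delta+\frac\gamma4+\frac{\gamma^2}{32}\quad(i\notin I).
\]
Both bounds are at most $-\gamma^2/16\le-s$. So the guard reaches $x_1$, and $f_i(x_1)\le Q_i(x_0,p)\le-s$.

\textbf{The loop.}
Suppose that $f_i(x_t)\le-s$ for all $i$. Then $Q_i(x_t,r_1Uv)\le-s/2$, so no guard in Line 4 aborts. The gradient errors are at most $300\kappa\delta/(\theta s)+0.24s\le s/2$.

For $i\in I$ we have $f_i(x_t)\ge-4s\ge-\gamma$, so Assumption~\ref{as:cq} gives $g_i^\top w(I)\le-\gamma/2$. The vector $\sum_i\lambda_ig_i$ is the projection of $-c$ onto the cone generated by $\{g_i\}_{i\in I}$. Consequently,
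\[
\Big\|\sum_i\lambda_ig_i\Big\|\le1,\qquad c^\top z=\|z\|^2,\qquad g_i^\top z\ge0\quad(i\in I).
\]
Taking the inner product of $\sum_i\lambda_ig_i$ with $w(I)$ gives $\sum_i\lambda_i\le2/\gamma$.

If $\|z\|\le\eta/2$, then $\|c+\sum_i\lambda_i\nabla f_i(x_t)\|\le\eta/2+s/\gamma\le\eta$ and $|\lambda_if_i(x_t)|\le8s/\gamma\le\eta$. The output is then an $\eta$-KKT pair.

Otherwise, the step $p=x_{t+1}-x_t$ satisfies $\|p\|\le s$ and $c^\top p\le-s\eta/8$. For $i\in I$ it also satisfies $g_i^\top p\le-s\eta\gamma/16=-s^2$. Hence $\nabla f_i(x_t)^\top p\le-s^2/2$ and $Q_i(x_t,p)\le f_i(x_t)\le-s$. For $i\notin I$,
\[
Q_i(x_t,p)\le-3s+\delta+s+s^2/2\le-s .
\]
So the guard reaches $x_{t+1}$, which again has margin $s$. Each such step lowers the objective by at least $\gamma\eta^2/128$, and $c^\top x_1-\inf_\Omega c^\top x\le\Delta+1$. There are thus at most $K-2$ steps before the algorithm returns. This proves (i).

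For (ii), the gradient errors in Line 1 are at most $600\kappa\delta/(\theta\gamma)+0.12\gamma\le\gamma/4$. The proof that $f_i(x_1)\le-s$ is unchanged. The analysis of the loop uses only $\delta\le10^{-6}\delta_k^{\mathrm{free}}/\kappa$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:trap}}
\label{app:trap}
\textbf{Membership in $\mathcal P$.}
If $\varphi'(0)=0$ and $\varphi'$ is non-decreasing and $1$-Lipschitz, then $\varphi(\|x\|)$ is convex with a $1$-Lipschitz gradient. This applies to $\psi$. It also applies to $h_1$, because the quadratic pieces of its two Huber functions occupy disjoint ranges of $\|x\|$. The gradient of $f_i^u$ has norm at most $25b/8$ in the curved trap and $1/2+3b$ in the polyhedral trap. Hence the constraints are convex and Assumption~\ref{as:smooth} holds.

In both traps $\max_ih_i\ge\psi\ge0$. For $\|x\|\ge5$ this gives $\max_if_i^u(x)\ge b-2b^2-\sigma>0$. So the feasible set $\Omega_u$ lies in the ball of radius $5$. As $f_i^u(0)=-\sigma$, Assumption~\ref{as:start} holds.

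Let $x^\circ=-u-c$. Then $\|x^\circ\|\le2$, $c^\top x^\circ\le-3/4$ and $u^\top x^\circ\le-3/4$. Each block of $x^\circ$ has norm at most $2\theta$, which is at most $2\gamma$ in the polyhedral trap. So in both traps $h_i(x^\circ)\le b/4$, and
\begin{equation}\label{eq:slater}
f_i^u(x^\circ)\le-b/2\le-8\gamma\quad\text{for all }i .
\end{equation}
If $x\in\Omega_u$ and $f_i^u(x)\ge-\gamma$, convexity gives $\nabla f_i^u(x)^\top(x^\circ-x)\le-7\gamma$. Thus Assumption~\ref{as:cq} holds with $w=(x^\circ-x)/7$.

\textbf{Feasible points inside the dead band.}
Let $x\in\Omega_u$ and $|b\,u^\top x|\le\delta$. Then $h_i(x)\le\sigma+\delta\le2\sigma$ for all $i$. In the curved trap, $2\sigma\le(b/8)^2/2$, so $\|x\|\le R\le2\gamma$. In the polyhedral trap, \eqref{eq:net} gives $\|x\|\le R\le12\gamma$. In both cases $\|x\|\le R\le1/4$.

Moreover, $h_i(x)\ge-2\sigma$, because $h_1\ge0$ and $h_v+h_{-v}\ge0$. Hence $f_i^u(x)\ge-4\sigma\ge f_i^u(x^\circ)$ by \eqref{eq:slater}, and convexity gives $\nabla f_i^u(x)^\top(x^\circ-x)\le0$ for all $i$. For every $\lambda\ge0$,
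\[
\Big(c+\sum_i\lambda_i\nabla f_i^u(x)\Big)^{\!\top}(x^\circ-x)\le c^\top(x^\circ-x)\le-\frac12 .
\]
Since $\|x^\circ-x\|\le9/4$, the KKT residual is at least $2/9>\eta$. So $x$ belongs to no $\eta$-KKT pair.

\textbf{Feasible points outside the dead band.}
Let $x\in\Omega_u$ and $|b\,u^\top x|>\delta$. Choose $a\in(0,1)$ with $|b\,u^\top(ax)|=\delta$. The point $ax$ is feasible by convexity, so $a\|x\|\le R$ by the previous step. Therefore
\begin{equation}\label{eq:corr}
|u^\top x|\ge\frac{\delta}{bR}\,\|x\| .
\end{equation}

\textbf{The reference run.}
Fix the random seed of the algorithm and answer each sample with the values $-\sigma+h_i(x)$. This produces at most $N+1$ points $\xi_1,\xi_2,\dots$, namely the samples followed by the returned point, if there is one. They do not depend on $u$. The run on \eqref{eq:trap} produces the same points up to and including the first $\xi_j$ with $|b\,u^\top\xi_j|>\delta$.

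Suppose that the run on \eqref{eq:trap} is safe and successful. Such a $j$ must exist, since the dead band contains no $\eta$-KKT point. The point $\xi_j$ is then feasible and non-zero, and it satisfies \eqref{eq:corr}.

By Chebyshev's inequality and $d\ge32$, the set $\mathcal U$ contains at least half of $\{\pm d^{-1/2}\}^d$. For $u$ uniform on $\mathcal U$, Hoeffding's inequality shows that a fixed non-zero point satisfies \eqref{eq:corr} with probability at most $4\exp(-d\delta^2/(2b^2R^2))$. A union bound over $j$ and an average over the seed prove the stated bound.

Finally, let $\delta=\sigma$. The index $j$ is the same for $u$ and $-u$. For one of the two signs we have $b\,u^\top\xi_j>\sigma$, and then $\xi_j$ is infeasible because $\max_ih_i\ge0$. For each seed, the run is therefore safe and successful for at most half of $\mathcal U$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}
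\label{app:lower}
Errors of size $\sigma$ are admissible when $\delta\ge\sigma$, so the last claim of Proposition~\ref{prop:trap} gives $\Ns=\infty$ in that case. For $\delta<\sigma$, the proposition with $b=16\gamma$ gives $6(\Ns+1)\ge\exp(d\delta^2/(512\gamma^2R^2))$. Substituting $R^2=144\sigma^2d/k$ proves (i). Substituting $R^2\le4\sigma$ proves (ii).

For (iii), write $x=(y,z)\in\R^{d-1}\times\R$, with $x_0=0$ and objective $-z$. Let $u$ be uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$ and let $\rho=256\gamma\eta<1/32$. Define
\[
\chi(y)=\max\{1-\|y\|^2,0\}^2\,u^\top y,\qquad P(y)=\frac{\rho^2}{32}\chi(y/\rho),\qquad G(y)=\frac12H_1(\|y\|)-P(y).
\]
The constraint is $f_1(x)=\gamma(z-1)+G(y)$, and it is measured as $F_1(x)=f_1(x)+[P(y)]_\delta$.

For $\|y\|<1$,
\[
\nabla\chi(y)=(1-\|y\|^2)^2u-4(1-\|y\|^2)(u^\top y)\,y .
\]
Hence $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi(y)\|\le12\|y\|(1-\|y\|^2)+8\|y\|^3\le8$. It follows that $\|\nabla P\|\le\rho/16$ and that $\nabla P$ is $1/4$-Lipschitz. On the support of $P$, the first term of $G$ equals $\|y\|^2/4$. So $f_1$ is convex and satisfies Assumption~\ref{as:smooth}. Also $f_1(0)=-\gamma$, we have $z\le1+\rho^2/(32\gamma)\le2$ on $\Omega$, and $\partial_zf_1=\gamma$. Thus the problem is in $\mathcal P$.

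At an $\eta$-KKT pair, $\lambda\gamma\ge1/2$, so $\|\nabla G(y)\|\le2\gamma\eta=\rho/128$. This excludes $y=0$ and $\|y\|\ge\rho$. It then gives $\|y\|/2\le\rho/128+\rho/16$, so $\|y\|\le\rho/7$. Let $u_\perp$ be the component of $u$ orthogonal to $y$. The corresponding component of $\nabla G(y)$ has norm at least $\frac{\rho}{32}(48/49)^2\|u_\perp\|$. Therefore $\|u_\perp\|\le1/2$ and $|u^\top y|\ge\|y\|/2$.

Now use the reference run with answers $\gamma(z-1)+\frac12H_1(\|y\|)$. These agree with $F_1$ unless $|P(y)|>\delta$, which requires $y\ne0$ and $|u^\top y|\ge(32\delta/\rho^2)\|y\|$. So success requires that one of at most $N+1$ non-zero vectors $y$, independent of $u$, satisfies $|u^\top y|\ge\tau\|y\|$, where $\tau=\min\{32\delta/\rho^2,1/2\}$. By Hoeffding's inequality,
\[
\frac23\le2(N+1)e^{-(d-1)\tau^2/2}.
\]
Since $32\delta/\rho^2=\delta/(2048\gamma^2\eta^2)$, this proves (iii). \hfill$\blacksquare$

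\section{Proof of Theorem \ref{thm:threshold}}
\label{app:threshold}
Take $\beta=1/3$. The hypotheses give $\kappa^2\le2+\ln25+\ln5<9$, so Theorem~\ref{thm:upper} applies when $\delta\le10^{-7}\delta_k$. Its sample bound is at most $e^{2k}5^k+e^k\le e^{4k}$.

Now let $\delta\ge A\delta_k$. If the minimum in \eqref{eq:deltak} is attained by the third term, use Theorem~\ref{thm:lower}(iii) and $\Ns\ge\Nf$. If it is attained by the second, use Theorem~\ref{thm:lower}(ii). Otherwise $\sigma<k/d$, so $m\ge|\V|$ and Theorem~\ref{thm:lower}(i) applies. In each case the exponent is at least $\min\{c_0A^2k,d/10\}$.

The claims on $\Nf$ follow in the same way from Theorems~\ref{thm:upper}(ii) and \ref{thm:lower}(iii). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:exact}}
\label{app:exact}
The curved trap has $\|\nabla f_1^u(0)\|=b$. By Proposition~\ref{prop:trap},
\[
6(\Ns^b+1)\ge\exp\Big(\frac{d\delta^2}{4b^2(\sigma+\delta)}\Big)=e^{(1-o(1))E}.
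\]

For the upper bound, fix $\epsilon\in(0,1/10)$ and let $d$ be large. The hypotheses imply $E=o(d\sigma)$, so eventually $\sigma\ge1/d$. Put $a=\nabla f_1(x_0)$ and
\[
r=(1-\epsilon)\sqrt{2\sigma},\qquad\tau=(1+\epsilon)\frac\delta r,\qquad
S=\Big\lceil\exp\Big(\frac{(1+2\epsilon)^2}{(1-\epsilon)^2}\cdot\frac{d\tau^2}{2b^2}\Big)\Big\rceil .
\]
Then $\ln S=(1+O(\epsilon))E$ and eventually $d^{-1/2}\le\tau\le1$. Draw independent uniform unit vectors $\omega_1,\dots,\omega_{d^2S}$.

\textbf{Step 1: the samples.}
Let $\zeta=2\sqrt{\ln(d^3S)/d}$, so that $r\zeta=O(\delta)$. By \eqref{eq:levy}, with probability at least $1-4/d$ we have $|a^\top\omega_j|\le\zeta$ and $|e_1(\omega_j)|\le r\zeta$ for all $j$, where $e_1$ is given by \eqref{eq:remainder} at $x_0$. On this event,
\[
Q_1(x_0,\pm r\omega_j)\le-\sigma+O(\delta)+(1-\epsilon)^2\sigma\le-6\delta .
\]
So the guard with parameter $\sigma$ reaches each point $x_0\pm r\omega_j$, with $O(\ln d)$ samples per point. Since $r\to0$, we also have $|D_1(\omega_j)-a^\top\omega_j|\le\delta/r+r\zeta\le\tau$. Hence $a$ belongs to the known set
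\[
\mathcal C:=\{v:\ b\le\|v\|\le1,\ |D_1(\omega_j)-v^\top\omega_j|\le\tau\text{ for all }j\}.
\]

\textbf{Step 2: $\mathcal C$ contains few well-separated directions.}
Call a list $(v_1,\dots,v_S)$ \emph{spread} if $b\le\|v_i\|\le1$ and $v_i^\top v_l\le\epsilon\|v_i\|\|v_l\|$ for $i\ne l$. For such a list, let $W(\omega)=\max_iv_i^\top\omega-\min_iv_i^\top\omega$.

The Sudakov--Fernique inequality \cite[Section 7.2]{vershynin} states that centered Gaussian vectors with $\mathbb E(X_i-X_l)^2\ge\mathbb E(Y_i-Y_l)^2$ for all $i,l$ satisfy $\mathbb E\max_iX_i\ge\mathbb E\max_iY_i$. A spread list has $\|v_i-v_l\|^2\ge2(1-\epsilon)b^2$. Let $Z$ be standard Gaussian in $\R^d$, and compare $X_i=v_i^\top Z$ with independent $Y_i$ of variance $(1-\epsilon)b^2$. This gives
\[
\mathbb EW(Z)\ge(2-o(1))\,b\sqrt{1-\epsilon}\sqrt{2\ln S}\ge(2-o(1))(1+2\epsilon)\tau\sqrt d .
\]
The right side tends to infinity. The function $W$ is $2$-Lipschitz, so $W(Z)$ has variance at most $4$ by the Gaussian Poincar\'e inequality. Also $\|Z\|/\sqrt d\to1$ in probability. Therefore, for large $d$ and every fixed spread list,
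\[
\Pr\big(W(\omega_j)>2(1+\epsilon)\tau\big)\ge1/2 .
\]

The spread lists have an $\epsilon\tau$-net, for the norm $\max_i\|v_i\|$, that consists of at most $(3/(\epsilon\tau))^{dS}$ spread lists. Passing to the nearest member of the net changes $W(\omega_j)$ by at most $2\epsilon\tau$. So, with probability at least
\[
1-(3/(\epsilon\tau))^{dS}\,2^{-d^2S}=1-o(1),
\]
every spread list has $W(\omega_j)>2\tau$ for some $j$. A list drawn from $\mathcal C$ has $W(\omega_j)\le2\tau$ for all $j$. On this event, whatever the errors are, $\mathcal C$ contains no spread list.

\textbf{Step 3: finding a descent direction for $f_1$.}
Choose greedily a maximal subset of $\mathcal C$ with pairwise cosines at most $\epsilon$. Abort if it is empty or reaches size $S$. On the events above neither happens, and by maximality some member $v$ satisfies $a^\top v/\|v\|\ge\epsilon b$.

For each member $v$, sample $x_0-\sigma v/\|v\|$. These points are always feasible, by Assumptions~\ref{as:smooth} and \ref{as:start}. Let $w=-v/\|v\|$ correspond to the smallest measurement. For any unit vector $w'$, we have $|F_1(x_0+\sigma w')-f_1(x_0)-\sigma a^\top w'|\le\delta+\sigma^2/2$. Hence
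\[
a^\top w\le-\epsilon b+\sigma+2\delta/\sigma\le-\epsilon b/2 .
\]
For $p=\epsilon bw/2$ we get $Q_1(x_0,p)\le-\sigma-\epsilon^2b^2/8$. The guard therefore reaches $x_0+p$, which has the constant margin $\sigma'=\min\{\gamma^2,\epsilon^2b^2/8\}$.

\textbf{Step 4: completing the optimization.}
Run Algorithm~\ref{alg} from $x_0+p$ with margin $\sigma'$, gap $\Delta+1$, $\beta=1/4$ and $k=\lceil\epsilon E\rceil=o(d)$. Its guards keep all samples feasible even if the preceding events fail. Since $k/\ln d\to\infty$, we have $\kappa=O(1)$. The tolerance in Theorem~\ref{thm:upper}(i) is then of order $\sqrt{k/d}=\Theta(\delta/\sqrt\sigma)$, which exceeds $\delta$ for large $d$.

The whole procedure is safe with certainty and successful with probability at least $3/4-o(1)$. It takes $d^{O(1)}(S+5^k)=e^{(1+O(\epsilon))E}$ samples. As $\epsilon$ is arbitrary, $\ln\Ns^b\le(1+o(1))E$. \hfill$\blacksquare$

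\end{document}
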